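\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}

\title{Losing an Evolved Target with any Generating Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nock and Nielsen showed that any generating set of mutations evolves a vector space, in a way that is stable and withstands target drift. Their mutator is tuned to the conditioning of the distribution. We prove that lasting stability is impossible without such tuning, for every basis and every rational generating set in dimension at least three. With the square loss and a fixed target, mutations of magnitude $\alpha$ take an organism that starts next to the optimum to a worst-case loss $\Theta(\alpha^2T)$ in $T$ generations. If only beneficial mutations are accepted, a periodic target with arbitrarily small drift $\Delta$ still forces a loss $\Theta(\alpha\Delta T)$. We then let mutations be redrawn at each generation from a bounded symmetric law whose marginals have densities, and obtain a dichotomy. The worst-case loss is $O(\log^2T)$ if the law is elliptical. For every other law, and all small $\alpha$, it is $\Omega(T)$ at every positive drift rate.
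\end{abstract}

\noindent{\bf keywords}: Evolvability, stability, target drift, lower bounds, elliptical distributions.

\section{Introduction}

Can evolution keep what it has learned? The model of \citet{val} asks an organism to come close to a target. \citet{kvw} ask it to stay close while the target drifts. \citet{nn} address both requirements with a very frugal mutator: fix any set $\B$ that generates the space of genotypes, and let the mutants of $f$ be $f\pm\alpha b$ for $b\in\B$. With magnitude $\alpha=\Theta(\epsilon)$ and tolerance $\Theta(\epsilon^2)$, they obtain accuracy $\epsilon$ in $\tilde O(\epsilon^{-2})$ generations. They extend this to drift of order $\epsilon^4$, and to stability over a prescribed number $N$ of generations.

These results cover every nonsingular distribution of conditions, but not with a single mutator. The magnitude depends on the extreme eigenvalues of the distribution's second moment matrix $\Gamma$, and for stability it also shrinks with $N$. One may hope to remove both dependences. A small eigenvalue corresponds to a combination of genes that is barely expressed. Such a combination matters only if the organism travels very far along it, and selection seems to give it no reason to do so.

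We show that selection does give it one. A sequence of mutations can return the strongly expressed traits to their starting point while displacing the genotype. If selection runs through this sequence more often forwards than backwards, the genotype recedes at constant speed. We call this a \emph{ratchet}.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Summary of the results.} In dimension at least three, every basis and every rational generating set has a ratchet. Its worst-case loss grows linearly with time, which is the fastest possible growth, even if the target never moves. Refusing neutral mutations does not help once the target drifts, however slowly. Redrawing the mutations from a diffuse law removes the ratchet if and only if that law is elliptical.}}
\end{center}

Section \ref{s-rel} reviews earlier work and $\S$\ref{s-model} sets up the model. $\S$\ref{s-stab} and $\S$\ref{s-drift} give tight bounds for stability and for drift, and $\S$\ref{s-ell} gives the dichotomy. $\S$\ref{s-toy} works out a three-gene example, which can be read first, and $\S$\ref{s-disc} concludes. All proofs are in the Appendix.

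\begin{table}[t]
\centering
{\small
\begin{tabular}{r|cc|cc}
 & \multicolumn{2}{c|}{fixed generating set} & \multicolumn{2}{c}{redrawn mutations}\\
 & permissible & strict & not elliptical & elliptical\\ \hline
Neutral mutations accepted & yes & no & no & no\\
Drift of the target & none & small $\Delta>0$ & any $\Delta>0$ & unrestricted\\
Worst-case loss at time $T$ & $\Theta(\alpha^2T)$ & $\Theta(\alpha\Delta T)$ & $\Omega(T)$ & $O(\log^2T)$\\
Theorem & \ref{t-stab} & \ref{t-drift} & \ref{t-non} & \ref{t-ell}\\ \hline
\end{tabular}}
\caption{Long-run loss of an organism that starts at or next to the target. The worst case is over distributions and over target sequences in the unit ball.}
\label{tab}
\end{table}

\section{Related work and comparison}\label{s-rel}

Our results are collected in Table \ref{tab}. The closest work is \citet{nn}, whose algorithm is the subject of the first column. \citet[Theorem 8]{kvw} prove perpetual drift resistance whenever every inaccurate organism has a noticeably better neighbor. It is easy to see that a fixed generating set lacks this property uniformly over distributions: place the organism far away in a weakly expressed direction. That observation says nothing about an organism that starts at the optimum. We show that the dynamics carries it to such a place. Other mutators for linear models are due to \citet{fel}, \citet{pval} and \citet{ak}. In particular, \citet{pval} redraws mutations from balls at each generation, a feature that Nock and Nielsen set out to avoid. We know of no earlier lower bound on the stability of the generating-set mutator, and of no characterization of the mutation laws that resist drift.

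Related mechanisms are known in other fields. In adaptive filtering and control, bounded disturbances can move parameters along poorly excited directions \citep{set86,tsa}, and taking signs in the update can cause instability \citep{set88}. Our examples have no noise and no model error. Periodic forcing pumps currents in Markov chains \citep{sn}, contributes a geometric term to fitness \citep{tn}, and can guide adaptive walks \citep{wil}. Our fixed-target ratchet rests on the fact that indifference defined by a threshold is not transitive \citep{luce}. What we add is that such currents are unavoidable for whole classes of mutators, together with their cost.

In evolutionary computation, \citet{djl} show that a single individual can lose a moving optimum on the hypercube. \citet{nob} find experimentally that the mutation law has little effect on evolution strategies. Theorems \ref{t-ell} and \ref{t-non} give a setting in which it is decisive. The first step in the proof of Theorem \ref{t-non} is a form of the characterization of spherical laws by linear regressions due to \citet{eat}. The proof of Theorem \ref{t-ell} ends with an exponential drift argument in the style of \citet{haj}.

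\section{Evolvability model}\label{s-model}

We use the model of \citet{nn} with its simplest Bregman divergence, the square loss. Throughout, $n\ge3$ and $|\cdot|$ is the Euclidean norm.

\paragraph{Representations and performances ---}
An organism is a vector $f\in\R^n$. A condition is a $d\times n$ matrix $x$ of Frobenius norm at most one, under which $f$ expresses $xf$. For a target $t$, the loss (minus the performance) is
\[
L(f,t)=\E|xf-xt|^2=\ip{f-t}{\Gamma(f-t)},\qquad \Gamma=\E[x^\top x].
\]
Losses are evaluated exactly. This does not restrict the lower bounds. Indeed, with $d=n$ every $\Gamma$ arises from the point mass at $\Gamma^{1/2}$, for which empirical and true losses agree at every sample size.

\paragraph{Environments ---}
An \emph{environment} consists of a matrix $\Gamma\succ0$ of trace at most one and a sequence of targets $t_0,t_1,\dots$ in the unit ball, fixed in advance. It has \emph{drift} $\Delta$ if $|t_{j+1}-t_j|\le\Delta$ for all $j$. As $\Gamma\succ0$, we stay within the singularity-free setting of \citet{nn}. The organism $f_{j+1}$ is selected from the mutants of $f_j$ using $t_j$. We write $L_j=L(f_j,t_j)$, and $\lmin$ for the least eigenvalue of $\Gamma$.

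\paragraph{Selection by mutations ---}
Fix a magnitude $\alpha\in(0,1]$ and a tolerance $\tol=\kappa\alpha^2$. Here $\kappa>0$ is arbitrary and is treated as a constant, as in the main theorem of \citet{nn}. The \emph{gain} of the mutation $b$ is
\begin{equation}\label{e-gain}
L(f,t)-L(f+\alpha b,t)=2\alpha\ip{b}{g}-\alpha^2\ip{b}{\Gamma b},\qquad g=\Gamma(t-f).
\end{equation}
The mutation is \emph{beneficial} if its gain is at least $\tol$, \emph{deleterious} if its gain is at most $-\tol$, and \emph{neutral} otherwise.

By a \emph{generating set} we mean a finite spanning set $\B$ of nonzero vectors in the unit ball whose integer combinations form a lattice $\Lambda$. Every basis and every rational spanning set qualifies, after scaling. Let $\M=\B\cup-\B$.

\begin{definition}
The \textbf{permissible} mutator replaces $f$ by $f+\alpha b$, where $b$ is uniform among the beneficial elements of $\M$. If there are none, $b$ is uniform among the neutral ones, and failing that it is uniform in $\M$. The \textbf{strict} mutator does the same when a beneficial mutation exists, and keeps $f$ otherwise.
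\end{definition}
The permissible mutator is Algorithm 1 of \citet{nn}.

\section{Limits of stable evolvability}\label{s-stab}

\begin{theorem}\label{t-stab}
For every generating set $\B$ and every $\kappa$ there are $c,C>0$ such that the permissible mutator satisfies the following, for all $\alpha\in(0,1]$ and $T\ge C$.
\begin{itemize}
\item[(a)] There are an environment with fixed target $0$ and $\lmin\ge c/T$, and an organism $f_0$ with $|f_0|\le C\alpha$, such that $\Pr[L_T\ge c\alpha^2T]\ge1-e^{-cT}$.
\item[(b)] In every environment with a fixed target, $L_T\le L_0+C\alpha^2\min\{T,1/\lmin\}$.
\end{itemize}
\end{theorem}

Suppose an evolved organism must keep loss $O(\epsilon)$ for $N$ generations whenever $\lmin\ge\lambda_0$. By Theorem \ref{t-stab}, for fixed $\kappa$ this happens if and only if
\[
\alpha^2=O\big(\epsilon\max\{1/N,\lambda_0\}\big).
\]
In particular, let $\alpha=\Theta(\epsilon)$ be chosen independently of the distribution. Then accuracy $\epsilon$ lasts only $\Theta(1/\epsilon)$ generations in the worst case. After $\epsilon^{-2}$ generations, the order of the time allotted for convergence, an organism that started with loss $O(\epsilon^2)$ can have loss $\Omega(1)$.

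The proof of (a) has a geometric part and a probabilistic part. The first finds a cycle of mutations that closes in a planar projection and does not close in $\R^n$.

\begin{lemma}\label{l-cycle}
There are a linear surjection $\Pi:\R^n\to\R^2$ and a sequence $v_1,\dots,v_m\in\M$ such that:
(i) $Z=\Pi\Lambda$ is a lattice in which no two nonzero vectors are orthogonal;
(ii) $\Pi$ is injective on $\M\cup\{0\}$, and each $\Pi v_i$ is a vertex of the convex hull of $\Pi\M$;
(iii) $h=v_1+\dots+v_m$ satisfies $h\neq0$ and $\Pi h=0$.
\end{lemma}
(Proof in Appendix, Subsection \ref{a-cycle}.) Write $\bar b=\Pi b$, and call $z=\Pi w$ the \emph{phenotype} of $w\in\Lambda$. Let $\Pi^+$ be a right inverse of $\Pi$. For a large constant $\rho$, a number $\lambda\in(0,1]$ and a point $\tau\in\R^2$, put
\begin{equation}\label{e-env}
\Gamma=\frac\kappa\rho\,(\Pi^\top\Pi+\lambda I),\qquad t=\alpha\Pi^+\tau,\qquad f=\alpha w .
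\end{equation}
The trace of $\Gamma$ is at most one when $\rho$ is large. The gain of $b$, multiplied by $\rho/\tol$, equals
\begin{equation}\label{e-red}
\gamma(\tau-z,b)+\lambda\big(2\ip{b}{\Pi^+\tau-w}-|b|^2\big),\quad\text{where }\gamma(r,b)=|r|^2-|r-\bar b|^2=2\ip{r}{\bar b}-|\bar b|^2 .
\end{equation}
In these units the tolerance is $\rho$. Setting $\lambda=0$ gives the \emph{ideal chain} on $\Lambda$, whose choice of mutation depends only on the phenotype. We will see that its phenotype has a unique recurrent class $\cC_\tau$, which is finite. The \emph{current} $J(\tau)$ is the stationary mean of $\ip{h}{b}$, where $b$ is the selected mutation.

\begin{lemma}\label{l-current}
There are arbitrarily large $\rho$ for which some $\tau$ has $J(\tau)\ne0$ and $|\gamma(\tau-z,b)|\neq\rho$ for all $z\in\cC_\tau$ and $b\in\M$.
\end{lemma}
(Proof in Appendix, Subsection \ref{a-current}.) The proof does not compute any current. If all currents vanished, a harmonic function of the chain could be carried along as the target moves. It would have to take equal values at the two ends of each step of the cycle, and this contradicts $h\ne0$.

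Given Lemma \ref{l-current}, take $\lambda$ to be a small multiple of $1/T$. Selection cannot detect the second term of (\ref{e-red}) for $T$ generations. Meanwhile $w$ travels a distance of order $T$, so the loss reaches order $\alpha^2\lambda T^2$, that is, $\alpha^2T$. A walk without current would travel only about $\sqrt T$.

\section{Limits of evolvability with target drift}\label{s-drift}

The ratchet above climbs by neutral mutations. The strict mutator refuses them, so its loss never increases when the target is fixed. This protection disappears under any drift.

\begin{theorem}\label{t-drift}
For every generating set $\B$ and every $\kappa$ there are $c,C>0$ such that the strict mutator satisfies the following, for all $\alpha\le c$ and $0<\Delta\le c\alpha$.
\begin{itemize}
\item[(a)] There is a periodic target sequence with drift $\Delta$ and $|t_j|\le C\alpha$ such that, for every $T\ge C\alpha/\Delta$, some environment with these targets forces $L_T\ge c\alpha\Delta T$ from $f_0=t_0$.
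\item[(b)] In every environment with drift $\Delta$, $\E L_T\le L_0+C\alpha\Delta T$.
\end{itemize}
\end{theorem}
(Proof in Appendix, Section \ref{a-drift}.) In (a) at most one mutation is beneficial at any time, so selecting the best mutant changes nothing. Every accepted mutation improves the organism when it occurs. Yet an organism that never mutated would keep loss $O(\alpha^2)$ forever.

\section{Beyond generating sets: elliptical mutations}\label{s-ell}

Call a law $\mu$ on the unit ball of $\R^n$ \emph{diffuse} if it is symmetric about the origin and $\ip ub$ has a density, for $b\sim\mu$ and every $u\neq0$. Call it \emph{elliptical} if it is an invertible linear image of an orthogonally invariant law. Uniform laws on balls and spheres are diffuse and elliptical. The uniform law on a cube is diffuse and not elliptical.

\begin{definition}
Given a diffuse $\mu$ and an integer $k\ge1$, the \textbf{resampling} mutator draws $k$ independent mutations from $\mu$ at each generation. It applies a uniformly chosen beneficial one, with magnitude $\alpha$, and keeps $f$ if there is none.
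\end{definition}

\begin{theorem}\label{t-ell}
Let $\mu$ be diffuse and elliptical. There are $c,C>0$, depending only on $\mu$ and $\kappa$, such that the resampling mutator satisfies the following in every environment, for all $T\ge1$.
\begin{itemize}
\item[(a)] If $|f_0|\le1$, then $\E\max_{j\le T}L_j\le C(1+\alpha\log T)^2$, whatever the drift.
\item[(b)] If $\epsilon\le1$, $L_0\le c\epsilon$, $\alpha\le c\epsilon$ and $\Delta\le c\alpha\sqrt\epsilon$, then
$\Pr[\max_{j\le T}L_j>\epsilon]\le2nTe^{-c\sqrt\epsilon/\alpha}$.
\end{itemize}
\end{theorem}
(Proof in Appendix, Section \ref{a-ell}.) With magnitude $\Theta(\epsilon)$ and tolerance $\Theta(\epsilon^2)$, one elliptical mutator therefore keeps accuracy $\epsilon$ for $\exp(\Omega(\epsilon^{-1/2}))$ generations, on all distributions and under drift of order $\epsilon^{3/2}$. No other diffuse law has this property.

\begin{theorem}\label{t-non}
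Let $\mu$ be diffuse and not elliptical, and fix $k$ and $\kappa$. For all sufficiently small $\alpha$ and all $\Delta>0$, there are $c>0$ and a periodic target sequence with drift $\Delta$ such that the following holds. For all large $T$, some environment with these targets gives $\Pr[L_T\ge cT]\ge1-e^{-cT}$ for the resampling mutator started from $f_0=t_0$.
\end{theorem}
(Proof in Appendix, Section \ref{a-non}.) We first build a ratchet from a target that jumps. The difficulty is to slow it down, because the organism then responds to all the intermediate targets. We show that the transition operator of a jumping target is a limit of \emph{signed} combinations of those of slow targets. The absence of a current can be written as a linear identity, so it would pass from slow targets to jumping ones.

\section{Toy example}\label{s-toy}

Let $\B=\{e_1,e_2,e_3\}$ be the canonical basis of $\R^3$. The form $Q(r)=|r|^2-r_1r_2-r_2r_3-r_3r_1$ is nonnegative and vanishes on $(1,1,1)$. Take
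\[
L(f,t)=\tfrac14\big(Q(f-t)+\lambda|f-t|^2\big),\qquad t=\alpha\big(\tfrac23,\tfrac13,\tfrac1{15}\big),\qquad\tol=\alpha^2/40 .
\]
Measure genotypes in units of $\alpha$ and losses in units of $\alpha^2/4$, so that the tolerance is $1/10$. When $\lambda=0$, the loss changes as follows:
\[
(0,0,0)\xrightarrow{\ +1/15\ }(1,0,0)\xrightarrow{\ +1/15\ }(1,1,0)\xrightarrow{\ -2/15\ }(1,1,1).
\]
This pattern repeats along $(1,1,1)$, and any mutation off it raises the loss by at least $13/15$. The first two steps are neutral in both directions. The third is beneficial and its reverse is deleterious. From the origin, the permissible mutator either returns in two generations or reaches $(1,1,1)$ in three, with equal probabilities. It thus advances by $(1,1,1)/5$ per generation on average.

All gains are at least $1/30$ away from the thresholds. For $T\ge10$ and $\lambda=1/(30T)$, the term in $\lambda$ changes them by at most $\lambda(2T/3+3)<1/30$ during the first $T$ generations. The process is therefore unchanged, and $L_T/(\alpha^2T)\to1/1000$ in probability.

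\section{Discussion and conclusion}\label{s-disc}

\noindent\textbf{What cannot be improved ---} Our lower bounds do not contradict the theorems of \citet{nn}, in which $\alpha$ is chosen after $\Gamma$. They show that this order matters. A mutator on a fixed generating set cannot be at once independent of the distribution and perpetually accurate, with or without drift if it is permissible, and under any drift if it is strict.

\medskip
\noindent\textbf{The price of frugality ---} Redrawing mutations from a ball, as in \citet{pval}, has a benefit that a fixed set cannot provide. By Theorem \ref{t-non} the benefit comes from the shape of the ball, since redrawing from a cube fails.

\medskip
\noindent\textbf{Scope ---} The bounds of Theorems \ref{t-stab} and \ref{t-drift} are tight in $\alpha$, $\Delta$ and $T$. We do not track their dependence on $\B$ and $\kappa$. The constant in Theorem \ref{t-non} comes from an existence argument and may be very small. The upper bounds assume exact evaluation of losses, and Theorem \ref{t-ell} concerns keeping a target that has been reached. The lower bounds use that mutations do not depend on the organism, so they leave room for mutators that clip or shrink the genotype. We have not classified general singular mutation laws.

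\clearpage
\section*{Appendix --- Table of contents}
\noindent\textbf{Proof of Theorem \ref{t-stab}} \hrulefill\ Section \ref{a-stab}\\
\textbf{Proof of Theorem \ref{t-drift}} \hrulefill\ Section \ref{a-drift}\\
\textbf{Proof of Theorem \ref{t-ell}} \hrulefill\ Section \ref{a-ell}\\
\textbf{Proof of Theorem \ref{t-non}} \hrulefill\ Section \ref{a-non}

\section{Proof of Theorem \ref{t-stab}}\label{a-stab}

\subsection{Proof of Lemma \ref{l-cycle}}\label{a-cycle}

Let $a_2$ be a vertex of the convex hull of $\M$. Together with its neighboring vertices it spans $\R^n$. So it has neighbors $a_1,a_3$ such that $a_1,a_2,a_3$ are linearly independent. For $i=1,3$, take a linear functional $\ell_i$ whose maximum on the hull is attained exactly on the edge $[a_i,a_2]$. Then $\ell_1+\ell_3$ is maximized only at $a_2$. Add to $\ell_i$ a small positive multiple of $\ip{a_i-a_2}{\cdot}$. Now $\ell_1$, $\ell_1+\ell_3$ and $\ell_3$ have the unique maximizers $a_1$, $a_2$ and $a_3$ in $\M$.

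This property is open. We may thus perturb $\Pi=(\ell_1,\ell_3)$ so that it is also injective on $\M\cup\{0\}$ and rational on $\Lambda$. It has rank two, since proportional functionals would give $a_3=\pm a_1$. Hence $Z$ is a lattice, and the points $\pm\Pi a_i$ are vertices of the hull of $\Pi\M$.

The three vectors $\Pi a_i\in\mathbb{Q}^2$ satisfy a nontrivial integer relation $\sum k_i\Pi a_i=0$. List $\mathrm{sign}(k_i)a_i$ exactly $|k_i|$ times to get $v_1,\dots,v_m$. Independence gives $h\ne0$. Finally, for nonzero $z,z'\in Z$, $\ip{Az}{Az'}$ is a nonzero polynomial in the $2\times2$ matrix $A$. There are countably many such pairs, so replacing $\Pi$ by $A\Pi$ for a generic invertible $A$ gives (i). \qed

\subsection{Basic notations and helper Lemmata}\label{a-help}

In this subsection, $O(1)$ means bounded independently of $\rho$, and $\rho$ is sufficiently large. For $v\in\{v_1,\dots,v_m\}$, Lemma \ref{l-cycle}(ii) gives $e_v\in\R^2$ with $\ip{e_v}{\bar v}=1$ and $|\ip{e_v}{\bar b}|<1$ for all $b\in\M\setminus\{\pm v\}$. Consequently,
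\begin{equation}\label{e-corr}
|\gamma(r,b)|\le\rho-1\quad\text{if $b\ne\pm v$ and $r$ is within $O(1)$ of the segment $[0,\rho e_v/2]$.}
\end{equation}
Put $r_v=(\rho/2+|\bar v|^2)e_v$, so that $\gamma(r_v,v)=\rho+|\bar v|^2$. Put $u_i=v_1+\dots+v_i$ and $u_0=0$. We will use the identities
\begin{equation}\label{e-id}
\gamma(r-\bar b,-b)=-\gamma(r,b),\qquad\gamma(r-\bar b,b)=\gamma(r,b)-2|\bar b|^2 .
\end{equation}

\begin{lemma}\label{l-class}
There are $D=O(1)$ and $R<\infty$ such that the ideal chain satisfies the following for every $\tau$.
(a) A phenotype without beneficial mutations has at least three neutral ones.
(b) From each phenotype, finitely many are reachable. There is a unique recurrent class $\cC_\tau$, and it lies within distance $R$ of $\tau$.
(c) If $z\in Z$ and all mutations are neutral at all phenotypes within distance $D$ of the segment $[\tau,z]$, then $z\in\cC_\tau$.
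\end{lemma}
\begin{proof}
Since $\gamma(r,b)+\gamma(r,-b)=-2|\bar b|^2>-2\rho$, each pair $\pm b$ has a member that is not deleterious. There are at least three pairs, which gives (a).

Beneficial mutations decrease $|\tau-z|$. A phenotype without any has $|\tau-z|=O(\rho)$, because $\Pi\M$ is symmetric and spans the plane. So, for some $R=O(\rho)$, the chain never leaves a disc around $\tau$ of radius at least $R$.

If some mutation has positive gain, then some mutation with positive gain has positive probability. Every phenotype can therefore reach a \emph{local minimum}, where all gains are nonpositive. Local minima are within $O(1)$ of $\tau$. As $\Pi\M$ generates $Z$, any two points of $Z$ are joined by a walk with steps in $\Pi\M$ that stays within $O(1)$ of the segment between them. All mutations are neutral within $O(1)$ of $\tau$, so the local minima communicate. The phenotypes reachable from them thus form the only recurrent class. This proves (b), and such a walk from a local minimum to $z$ proves (c).
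\end{proof}

Let $\delta_0=\frac14\min_{b\in\M}|\bar b|$.

\begin{lemma}\label{l-path}
Let $v=v_i$ and $z=\Pi u_{i-1}$, and let $\tau$ be within $\delta_0$ of the segment $[0,z+r_v]$. Then $z+\bar v$ belongs to $\cC_\tau$ and has no beneficial mutation. If $\gamma(\tau-z,v)<\rho$, then also $z\in\cC_\tau$.
\end{lemma}
\begin{proof}
Let $\gamma_j=\gamma(\tau-z-j\bar v,v)=\gamma_0-2j|\bar v|^2$. By assumption, $-O(1)\le\gamma_0\le\rho+\frac32|\bar v|^2$. Choose an integer $K=O(1)$ with $(K-2)|\bar v|>D$. If $z'$ is within $D$ of $[\tau,z+K\bar v]$, then $2|\ip{\tau-z'}{\bar v}|+|\bar v|^2<\rho$, so $\pm v$ are neutral at $z'$. The other mutations are neutral there by (\ref{e-corr}). Lemma \ref{l-class}(c) gives $z+K\bar v\in\cC_\tau$.

At $z+j\bar v$, for $1\le j\le K$, the mutation $v$ is neutral because $|\gamma_j|<\rho$. All $b\neq\pm v$ are neutral by (\ref{e-corr}). The gain of $-v$ is $-\gamma_{j-1}\le O(1)$. So no mutation is beneficial, and $-v$ is neutral whenever $\gamma_{j-1}<\rho$. The chain can thus walk from $z+K\bar v$ to $z+\bar v$, and on to $z$ if $\gamma_0<\rho$.
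\end{proof}

\paragraph{Walls ---}
Let $\Omega$ be an open disc containing $0$ and all the points $\Pi u_{i-1}+r_{v_i}$. Let $S$ be the finite set of phenotypes within $R+\max_b|\bar b|$ of $\Omega$. The \emph{walls} are the lines
\[
W(z,b)=\{\tau:\gamma(\tau-z,b)=\rho\},\qquad z\in S,\ b\in\M .
\]
Suppose that two such lines coincide, for $(z,b)$ and $(z',b')$ in $Z\times\M$. Then $\bar b'=s\bar b$ for some $s$. If $s\ne1$, the coincidence determines $\rho$. If $s=1$, then $b=b'$ and $\ip{z-z'}{\bar b}=0$, so $z=z'$ by Lemma \ref{l-cycle}(i). We fix a large $\rho$ outside a countable set, so that all walls are distinct. By (\ref{e-id}), the status of every mutation at every phenotype within $R$ of $\Omega$ can change only when $\tau$ meets a wall.

\paragraph{Harmonic functions ---}
Let $P_\tau$ be the transition operator of the ideal chain on $\Lambda$, and suppose $J(\tau)=0$. Fix $o\in\cC_\tau$. Let $\psi_\tau(w)$ be the expected value of $\ip h\cdot$ at the first time the chain started from $w$ has phenotype $o$. It is finite by Lemma \ref{l-class}(b), and
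\begin{equation}\label{e-psi}
P_\tau\psi_\tau=\psi_\tau,\qquad \psi_\tau(w)-\ip hw\ \text{ depends only on }\Pi w .
\end{equation}
Away from $o$, the first identity is the Markov property. At $o$, its defect is the expected change of $\ip h\cdot$ over an excursion. This equals $J(\tau)$ times the mean return time, so it is zero.

\begin{lemma}\label{l-cross}
Let $\tau,\tau'\in\Omega$ lie on no wall and satisfy $J(\tau)=J(\tau')=0$. Suppose that $W(z,b)$ is the only wall between them, and that $b$ is beneficial at $z$ for $\tau'$.
\begin{itemize}
\item[(a)] The function $\psi_\tau-\psi_{\tau'}$, which depends only on the phenotype, is constant on $\cC_{\tau'}$.
\item[(b)] If $z+\bar b$ belongs to $\cC_{\tau'}$ and has no beneficial mutation for $\tau'$, then $\psi_\tau(w+b)=\psi_\tau(w)$ whenever $\Pi w=z$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $a=\psi_\tau(w+b)-\psi_\tau(w)$ for $\Pi w=z$, and let $F=P_{\tau'}\psi_\tau-\psi_\tau$. By (\ref{e-psi}), $F$ is a function of the phenotype, and its stationary mean for $\tau'$ is $J(\tau')=0$. On $\cC_{\tau'}$ the two chains differ at no more than two phenotypes, and $F$ vanishes at all others.

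At $z$, the mutation $b$ turns from neutral to beneficial. If $z$ has $l\ge0$ beneficial mutations for $\tau$, then $F(z)=a/(l+1)$.

At $z+\bar b$, the mutation $-b$ turns from neutral to deleterious. If this phenotype has a beneficial mutation, its transitions do not change and $F(z+\bar b)=0$. Otherwise it has $l\ge3$ neutral mutations for $\tau$, along which the increments of $\psi_\tau$ sum to zero. We remove the increment $-a$, so $F(z+\bar b)=a/(l-1)$.

Thus $F$ has a single sign on $\cC_{\tau'}$. Its mean is zero, so it vanishes there. This proves (b). It also shows that $\psi_\tau-\psi_{\tau'}$ is harmonic on the finite irreducible class $\cC_{\tau'}$, which proves (a).
\end{proof}

\subsection{Proof of Lemma \ref{l-current}}\label{a-current}

Any $\tau\in\Omega$ that lies on no wall has the second required property. Suppose $J$ vanishes at all these points. Fix one of them, $\tau_0$, with $|\tau_0|<\delta_0$.

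Let $1\le i\le m$, $v=v_i$ and $z=\Pi u_{i-1}$. Join $\tau_0$ by a segment to a point of $\Omega$ within $\delta_0$ of $z+r_v$. Choose the endpoint off the walls, and such that the segment contains no intersection of two walls. Along the segment $\gamma(\tau-z,v)$ goes from $O(1)$ to more than $\rho$, so the wall $W(z,v)$ is crossed once.

Pick one point between each two successive wall crossings, starting with $\tau_0$, and follow the quantity $\psi_\tau(u_i)-\psi_\tau(u_{i-1})$. Before $W(z,v)$, Lemma \ref{l-path} puts both $z$ and $z+\bar v$ in $\cC_\tau$. So Lemma \ref{l-cross}(a) shows that the quantity is unchanged by each earlier crossing, in whichever direction it occurs. At $W(z,v)$, Lemmata \ref{l-path} and \ref{l-cross}(b) show that it is zero.

Hence $\psi_{\tau_0}(u_i)=\psi_{\tau_0}(u_{i-1})$ for all $i$, and so $\psi_{\tau_0}(h)=\psi_{\tau_0}(0)$. But $\Pi h=0$, so (\ref{e-psi}) gives $\psi_{\tau_0}(h)-\psi_{\tau_0}(0)=|h|^2>0$. This is a contradiction. \qed

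\subsection{End of the proof of Theorem \ref{t-stab}}

Fix $\rho$ and $\tau$ from Lemma \ref{l-current}, and $w_0\in\Lambda$ with phenotype in $\cC_\tau$. These depend only on $\B$ and $\kappa$. Use (\ref{e-env}) with $\lambda=c_0/T$ and $f_0=\alpha w_0$. The finitely many numbers $\gamma(\tau-z,b)$, for $z\in\cC_\tau$, are bounded away from $\pm\rho$. For $j\le T$ we have $|w_j-\Pi^+\tau|\le C+T$. So for small $c_0$ the second term of (\ref{e-red}) changes the status of no mutation, and the first $T$ generations follow the ideal chain.

Solving the Poisson equation on the finite class $\cC_\tau$ gives a function $U$ for which $\ip h{w_j}+U(\Pi w_j)-jJ(\tau)$ is a martingale with bounded increments. By Azuma's inequality, for $T\ge C$ we have $|\ip h{w_T-w_0}|\ge|J(\tau)|T/2$ with probability at least $1-e^{-cT}$. On this event,
\[
L_T\ge(\kappa/\rho)\,\lambda\,\alpha^2|w_T-\Pi^+\tau|^2\ge c\alpha^2T .
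\]
Also $\lmin=\kappa\lambda/\rho$. Translating both target and organism by $-t$ proves (a).

For (b), the loss can increase only if no mutation is beneficial. Then (\ref{e-gain}) gives $2\ip bg<(\kappa+1)\alpha$ for all $b\in\M$, so $|g|\le C\alpha$. At such a time the loss is $\ip g{\Gamma^{-1}g}\le C\alpha^2/\lmin$, and the next mutation adds at most $2\alpha|g|+\alpha^2\le C\alpha^2$. Both bounds in (b) follow. \qed

\section{Proof of Theorem \ref{t-drift}}\label{a-drift}

\noindent\textbf{Part (a) ---} Use (\ref{e-env}) with a large fixed $\rho$, and the notations of Subsection \ref{a-help}. One period of the target has $m$ stages. In stage $i$, with $v=v_i$ and $z=\Pi u_{i-1}$, the point $\tau$ moves straight from $z$ to $z+r_v$, and then straight to $z+\bar v$. The path closes because $\Pi h=0$. Subdivide each leg, keeping its endpoints, so that $t=\alpha\Pi^+\tau$ has drift $\Delta$. A period then takes at most $C\alpha/\Delta$ generations, and $|t_j|\le C\alpha\le1$.

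Suppose for now that the second term of (\ref{e-red}) is always smaller in absolute value than $\delta_1=\min\{1,\min_b|\bar b|^2\}$. We claim that an organism entering stage $i$ with phenotype $z$ accepts $v$ exactly once and accepts nothing else. Before the first acceptance of $v$, and after it, $r=\tau-\Pi w$ is in the range of (\ref{e-corr}), and $\gamma(r,-v)$ is bounded above independently of $\rho$. So no $b\ne v$ is beneficial. Since $\gamma(r_v,v)=\rho+|\bar v|^2$, the mutation $v$ is accepted at the end of the first leg or earlier. From then on $\gamma(r,v)\le\rho-|\bar v|^2$ by (\ref{e-id}), so it is not accepted again. This proves the claim.

Each period therefore adds $h$ to $w$. Let $N\ge c\Delta T/\alpha$ be the number of periods completed by time $T$. Along the trajectory just described, $|w-\Pi^+\tau|\le C(N+1)$. So, by induction on time, our supposition holds up to time $T$ if $\lambda=c_0/(N+1)$ with $c_0$ small. For $T\ge C\alpha/\Delta$ we conclude that
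\[
L_T\ge(\kappa/\rho)\,\lambda\,\alpha^2(N|h|-C)^2\ge c\alpha^2N\ge c'\alpha\Delta T .
\]

\noindent\textbf{Part (b) ---} A mutation changes $|g|$ by at most $\alpha$ and does not increase the loss. The next move of the target then adds at most $2(|g|+\alpha)\Delta+\Delta^2$. If $|g|\le C_0\alpha$, this is at most $C\alpha\Delta$. If $|g|>C_0\alpha$ with $C_0$ large, some $b\in\M$ has gain at least $c_1\alpha|g|\ge\tol$, and it is selected with probability at least $1/|\M|$. For $\Delta\le c\alpha$ the expected change of the loss is then negative. Summing over generations proves (b). \qed

\section{Proof of Theorem \ref{t-ell}}\label{a-ell}

Let $\xi$ be the mutation applied by the resampling mutator, with $\xi=0$ if there is none. If the beneficial set has $\mu$-measure $\beta$, then the law of $\xi$ on that set is $\phi(\beta)\mu$, where
\begin{equation}\label{e-phi}
\phi(\beta)=\textstyle\sum_{l=0}^{k-1}(1-\beta)^l\in[1,k].
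\end{equation}

Change coordinates linearly so that $\mu$ is orthogonally invariant and $\Gamma=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. There is $K\ge1$, depending only on $\mu$, such that now $|b|$, $|t_j|$ and $\mathrm{tr}\,\Gamma$ are at most $K$, and the drift is at most $K\Delta$. Superscripts denote coordinates. Let $\ell>0$ satisfy $L_0\le\ell^2$ and one of the conditions
\[
\text{(A)}\quad\ell\ge2K^{3/2},\qquad\qquad\text{(B)}\quad\ell\le1,\quad\alpha\le c\ell^2,\quad\Delta\le c\alpha\ell .
\]
We prove that
\begin{equation}\label{e-tail}
\Pr\big[\max_{j\le T}L_j>25n\ell^2\big]\le2nTe^{-c\ell/\alpha}.
\end{equation}
Part (a) follows by integrating this tail bound under (A). Part (b) is case (B) with $\ell^2=\epsilon/(25n)$.

Let $r=f-t$ and $d_i=\ell/\sqrt{\lambda_i}$. In both cases $d_i\ge K\alpha$. Call coordinate $i$ \emph{weak} if $d_i\ge2K$, and \emph{strong} otherwise. Under (A) all coordinates are weak. Let $\sigma$ be the first time that $|r^i|>5d_i$ for some $i$. Before $\sigma$, the loss is at most $25n\ell^2$ and $|g|\le5\ell\sqrt K$.

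\begin{lemma}\label{l-odds}
There is $c_1>0$ such that the following holds with $\theta_i=c_1\sqrt{\lambda_i}$. At any time before $\sigma$ at which $r^i>d_i$, we have $\E e^{\theta_i\xi^i}\le1$ conditionally on the past. If $i$ is strong, then $\E e^{\theta_i\xi^i}\le e^{-\theta_iK\Delta/\alpha}$.
\end{lemma}
\begin{proof}
Draw $b\sim\mu$ and condition on $|b|$ and on $s=|b^i|$. The sign of $b^i$ is uniform. The vector $b'$ of the other coordinates is independent of that sign and uniform on a sphere in $\R^{n-1}$. By (\ref{e-gain}), the gain is $H(b')+a$ if $b^i=-s$ and $H(b')-a$ if $b^i=s$. Here $a=2\alpha\lambda_ir^is\ge2\alpha\ell\sqrt{\lambda_i}\,s$, and
\[
H(b')=2\alpha\sum_{l\ne i}g^lb^l-\alpha^2\ip b{\Gamma b}.
\]
Let $\beta_\pm$ be the conditional probability that $H(b')\pm a\ge\tol$.

As $n\ge3$, the law of $b'$ is a mixture of uniform laws on great circles. On each circle $H$ is $C\alpha\ell$-Lipschitz in the angle. It also takes a nonpositive value there, since $H(b')+H(-b')\le0$. If $H$ reaches $\tol+a$ on the circle, then $\tol\le H<\tol+a$ on a fraction at least $a/(2\pi C\alpha\ell)$ of it. So on every circle, the fraction where $H\ge\tol+a$ is at most $e^{-a/(2\pi C\alpha\ell)}$ times the fraction where $H\ge\tol$. Averaging gives $\beta_-\le e^{-2\theta_is}\beta_+$ for a suitable $c_1$. With (\ref{e-phi}),
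\[
\E e^{\theta_i\xi^i}-1=\frac{\phi(\beta)}2\,\E\big[\beta_-(e^{\theta_is}-1)+\beta_+(e^{-\theta_is}-1)\big]\le-\frac12\,\E\big[\beta_+(1-e^{-\theta_is})^2\big]\le0 .
\]

Let $i$ be strong. Then (B) holds and $\sqrt{\lambda_i}>\ell/(2K)$. Let $s_0>0$ be a median of $|b^i|$. For $s\ge s_0$ we have $a\ge\alpha\ell^2s_0/K\ge(\kappa+K^3)\alpha^2$. By symmetry $H\ge-K^3\alpha^2$ with conditional probability at least $1/2$, so $\beta_+\ge1/2$. Since $\theta_i$ is bounded, the display gives $\E e^{\theta_i\xi^i}\le e^{-c_2\theta_i^2}$. Finally $\theta_i\ge c_1\ell/(2K)$, so (B) with $c$ small gives $K\Delta/\alpha\le c_2\theta_i$.
\end{proof}

Before $\sigma$ and while $r^i>d_i$, Lemma \ref{l-odds} makes $\exp(\theta_if^i/\alpha)$ a supermartingale if $i$ is weak, and $\exp(\theta_ir^i/\alpha)$ a supermartingale if $i$ is strong. For weak $i$, all values of $t^i$ are within $d_i$ of each other. For every $i$, we have $|r^i|\le d_i$ at time $0$, and one generation changes $r^i$ by at most $2d_i$.

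Suppose that $\sigma\le T$ and $r^i>5d_i$ at time $\sigma$. Then at some time $j\in\{1,\dots,T\}$ we have $r^i\in(d_i,3d_i]$, and $r^i$ stays above $d_i$ from $j$ to $\sigma$. Over this interval the relevant supermartingale grows by a factor at least $e^{\theta_id_i/\alpha}=e^{c_1\ell/\alpha}$. For fixed $i$ and $j$, the maximal inequality bounds the probability of this by $e^{-c_1\ell/\alpha}$. The case $r^i<-5d_i$ is symmetric. A union bound gives (\ref{e-tail}). \qed

\section{Proof of Theorem \ref{t-non}}\label{a-non}

\subsection{A direction with nonlinear regression}

Let $\Sigma=\E[bb^\top]\succ0$. Suppose a unit vector $u$ satisfies $\E[b\mid\ip ub]=\ip ub\,a$ for some vector $a$. Multiplying by $\ip ub$ and averaging shows that $a$ is parallel to $\Sigma u$. So at every multiple of $u$, the gradient of the characteristic function of $\mu$ is a multiple of $\Sigma u$. If this held for a dense set of $u$, it would hold for all $u$ by continuity. The characteristic function would then be constant on the ellipsoids $\ip x{\Sigma x}=\text{const}$, and $\mu$ would be elliptical.

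So there is an open set of $u$ with nonlinear regression. Choose one for which $p=\ip ub$ has a unique maximizer $b_*$ on the support of $\mu$. Almost every $u$ has this property, because the support function is differentiable almost everywhere. Let $p_*=\ip u{b_*}>0$. Some coordinate $y(b)$ of $b-(p/p_*)b_*$ has $\E[y(b)\mid p]\not\equiv0$. The functional $y$ is linear and $y(b_*)=0$. The law $\mu$ is symmetric and $p$ has no atoms. Hence, changing the sign of $y$ if needed,
\begin{equation}\label{e-cap}
\E\big[y(b)\,;\,p\ge s\big]>0\qquad\text{for some }s\in(0,p_*).
\end{equation}

We use $\Gamma=\eta uu^\top+\lambda I$ with $\eta=\kappa\alpha/(2s)\le1/2$, and targets $t=\tau u$ with $\tau\in[-1,1]$. The phenotype is now $z=\ip uf$. Until Subsection \ref{a-last} we set $\lambda=0$. By (\ref{e-gain}), $b$ is then beneficial if and only if
\begin{equation}\label{e-ben}
(\tau-z)p-\alpha p^2/2\ge s .
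\end{equation}
A mutation with positive gain moves $z$ in the direction of $\tau$, by at most $\alpha$. So $z$ stays in $[-2,2]$. At most one of $\pm b$ is beneficial, so each generation leaves the organism unchanged with probability at least $2^{-k}$.

Let $P_\tau$ be the transition operator for the target $\tau u$. It acts boundedly on the space $\mathcal F$ of functions $\theta y(f)+U(z)$, where $\theta\in\R$ and $U$ is bounded and measurable on $[-2,2]$, with norm $|\theta|+\|U\|_\infty$.

\subsection{A ratchet driven by a jumping target}

\begin{lemma}\label{l-fast}
For all small $\alpha$, some convex combination $\bar P$ of two operators $P_\tau$ satisfies $\bar P^Ny-y\to\infty$ uniformly as $N\to\infty$.
\end{lemma}
\begin{proof}
Let $\beta(r)=\Pr[rp\ge s]$ and $r_0=s/p_*<1$. Define
\[
A(r)=\phi(\beta(r))\,\E[p\,;\,rp\ge s],\qquad B(r)=\phi(\beta(r))\,\E[y(b)\,;\,rp\ge s].
\]
Both functions are odd and continuous. The function $A$ vanishes on $[-r_0,r_0]$ and is positive for $r>r_0$, where we put $\zeta=B/A$. By (\ref{e-cap}), $\zeta(1)>0$. As $r\downarrow r_0$, the part of the support where $rp\ge s$ shrinks to $b_*$, so $\zeta(r)\to0$. Choose $\delta\in(0,1-r_0)$ such that $\zeta(1-z)>\zeta(r_0+z)$ for $0<z\le\delta$.

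For $q\in(0,1)$, let $\bar P=qP_1+(1-q)P_{-r_0}$ and
\[
\bar A(z)=qA(1-z)-(1-q)A(r_0+z),\qquad\bar B(z)=qB(1-z)-(1-q)B(r_0+z).
\]
We have $\bar A>0$ on $[-2,0]$. Fix $q$ so small that $\bar A<0$ on $[\delta,2]$. Every zero $z$ of $\bar A$ in $[-2,2]$ then lies in $(0,\delta)$ and satisfies
\[
\bar B(z)=qA(1-z)\big(\zeta(1-z)-\zeta(r_0+z)\big)>0 .
\]
By compactness there are $C_1,c_1>0$ with $\bar B+C_1\bar A^2\ge2c_1$ on $[-2,2]$. Let $V$ be a primitive of $C_1\bar A$. None of these choices depends on $\alpha$.

The event (\ref{e-ben}) differs from $\{(\tau-z)p\ge s\}$ only for $p$ in an interval of length at most $\alpha/(2s)$. Since $p$ has a density, this has probability $o(1)$ as $\alpha\to0$, uniformly in $z$ and $\tau$. Moreover $V'$ is uniformly continuous. So, uniformly in $z$ and for small $\alpha$,
\[
\bar P(y+V)-(y+V)=\alpha(\bar B+C_1\bar A^2)+o(\alpha)\ge c_1\alpha .
\]
Iterating gives $\bar P^Ny-y\ge c_1\alpha N-2\|V\|_\infty$.
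\end{proof}

\subsection{Slowing the target down}

A \emph{word} is a finite sequence $\omega=(\tau_1,\dots,\tau_l)$ in $[-1,1]$, with operator $P_\omega=P_{\tau_1}\cdots P_{\tau_l}$. A \emph{loop} is a word that begins and ends with $0$ and whose consecutive entries differ by at most $\Delta$. Every word is a subsequence of a loop. Concatenating loops, or repeating entries of a loop in place, gives a loop.

\begin{lemma}\label{l-span}
For every word $\omega$, $P_\omega$ is a limit in operator norm of combinations $\sum_i a_iP_{\omega_i}$, where the $\omega_i$ are loops and the real numbers $a_i$ sum to one.
\end{lemma}
\begin{proof}
We first show that $(I-P_\tau)^N\to0$. The operator $I-P_\tau$ maps $\mathcal F$ to bounded functions of $z$. On these, write $I-P_\tau=D-Q$. Here $D$ is multiplication by the probability of moving, and $Q$ is the kernel restricted to actual moves. Thus $\|D\|\le1-2^{-k}$ and $\|Q\|\le1$. Each move lowers the loss $\eta(\tau-z)^2\in[0,9\eta]$ by at least $\tol$. So any product of $D$'s and $Q$'s with more than $N_0=9\eta/\tol$ factors $Q$ vanishes, and
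\[
\|(D-Q)^N\|\le\sum_{l\le N_0}\binom Nl(1-2^{-k})^{N-l}\longrightarrow0 .
\]
Hence $I$ is the limit of $I-(I-P_\tau)^N$, which is a combination of $P_\tau,\dots,P_\tau^N$ with coefficients summing to one. Now embed $\omega$ in a loop, replace the operator of each inserted entry by this combination, and expand the product.
\end{proof}

\begin{lemma}\label{l-mix}
For all small $\alpha$ and all $\Delta>0$, there is a loop $\omega_0$ after which the law of $z$ dominates a fixed nonzero measure, whatever its initial value in $[-2,2]$.
\end{lemma}
\begin{proof}
Fix $s'\in(s,p_*)$ and assume $(1-3\alpha)s'-\alpha/2\ge s$. By (\ref{e-ben}), if $z\le3\alpha$ and $\tau=1$, then every mutation with $p\ge s'$ is beneficial. Call it an up-step. Down-steps are defined symmetrically, for $z\ge-3\alpha$ and $\tau=-1$. A bounded number of such steps brings any $z$ into $[-\alpha,\alpha]$.

Let $\chi$ be the density of $\alpha p$, restricted to $[\alpha s',\alpha]$ and truncated at height one. From any $z\in[-2\alpha,2\alpha]$, an up-step followed by a down-step has a displacement with density at least $\int\chi(x+\cdot)\chi(x)\,dx$. This function is continuous and positive at $0$. So a fixed number of such pairs, started in $[-\alpha,\alpha]$, gives $z$ a density bounded below on $[-\alpha,\alpha]$.

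Let $\omega_0$ be a loop that visits $1$ and $-1$ alternately, sufficiently many times. The organism can make the steps just described and stay put at all other entries. Staying put costs a factor of at least $2^{-k}$ per entry, so the lower bound on the density remains positive and uniform.
\end{proof}

By Doeblin's theorem, if a loop $\omega$ ends with $\omega_0$, then the phenotype chain of $P_\omega$ has a unique stationary law $\pi_\omega$. It converges to that law geometrically in total variation, uniformly in the starting point. Define the current $J(\omega)=\int(P_\omega y-y)\,d\pi_\omega$.

\begin{lemma}\label{l-slow}
Some loop $\omega$ ending with $\omega_0$ has $J(\omega)\ne0$.
\end{lemma}
\begin{proof}
Suppose not, and put $\pi=\pi_{\omega_0}$. Since $J(\omega_0)=0$, the functions $P_{\omega_0}^Ny=y+\sum_{l<N}P_{\omega_0}^l(P_{\omega_0}y-y)$ converge in $\mathcal F$ to some $\psi$, with $\psi-y$ bounded. For any loop $\omega$, let $\omega_N$ be $\omega$ followed by $N$ copies of $\omega_0$. Then $\pi_{\omega_N}\to\pi$ in total variation, and $P_{\omega_N}y-y\to P_\omega\psi-y$ uniformly. From $J(\omega_N)=0$ we get
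\[
\int(P_\omega\psi-y)\,d\pi=0 .
\]
By Lemma \ref{l-span}, this identity extends from loops to all words. Averaging over words, it holds with $\bar P^N$ in place of $P_\omega$. As $\psi-y$ is bounded, this contradicts Lemma \ref{l-fast}.
\end{proof}

\subsection{End of the proof of Theorem \ref{t-non}}\label{a-last}

Let the target repeat the loop $\omega$ of Lemma \ref{l-slow}, starting from $f_0=t_0=0$. Changing the sign of $y$ if needed, assume $J=J(\omega)>0$. The function $U=\sum_{l\ge0}P_\omega^l(P_\omega y-y-J)$ is bounded and satisfies $P_\omega(y+U)=y+U+J$.

Now take $\lambda=\delta/T$ for a small constant $\delta>0$, so that $\Gamma\succ0$ and $\mathrm{tr}\,\Gamma\le1$. Up to time $T$ we have $|f-t|\le T+1$, so this changes every gain by at most $5\delta$. If $5\delta<\tol$, accepted mutations still have positive gain at $\lambda=0$, and $z$ stays in $[-2,2]$.

Whether a mutation is beneficial can change only if its gain at $\lambda=0$ is within $5\delta$ of $\tol$. That gain is a quadratic polynomial in $p$ with the fixed leading coefficient $-\eta\alpha^2$. So the values of $p$ concerned have Lebesgue measure $O(\sqrt\delta)$. Their probability tends to zero with $\delta$, uniformly in $z$, $\tau$ and $T$.

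Over one period, couple the process with its $\lambda=0$ version, started from the same organism and using the same draws. For small $\delta$ they agree with probability as close to one as we wish. The increment of $y+U$ over a period is bounded. We can therefore fix $\delta$, independently of $T$, such that this increment has conditional mean at least $J/2$ in every period completed by time $T$. Azuma's inequality gives $y(f_T)\ge c_1T$ with probability at least $1-e^{-cT}$, for large $T$. On that event,
\[
L_T\ge\frac\delta T\,|f_T-t_T|^2\ge cT .
\]
This proves Theorem \ref{t-non}. \qed

\end{document}
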